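# THE VALUE OF A CHANNEL ACCESS IN DISTRIBUTION-FREE DISTRIBUTED REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fusion center must predict a response with the help of $n$ sensors, each storing $m$ training examples, and only $k$ noiseless, unquantized transmissions are allowed. For $k=m=1$, nearest-neighbor access is known to reach twice the minimum mean-square error (MMSE) as $n\to\infty$. We study the best limit that can be guaranteed for all distributions with a square-integrable response, over all protocols, including those with feedback and label-dependent timing. With one transmission, the limit is exactly $(1+1/m)\times$ MMSE, so the factor 2 is optimal. With any $k\ge2$, it is $(1+\Theta(1/(km^2)))\times$ MMSE, and the leading constant tends to one as $k$ grows. Thus one transmission is worth $m$ examples, whereas two are worth order $m^2$. The full quadratic gain needs a network exponentially large in $m$. We also find the minimax rate for every $m$ and $2\le k\le n$, assuming bounded labels, a design density bounded above and below, and Hölder smoothness at most one.

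*Index Terms*— Distributed learning, Nonparametric regression, Ordered transmissions, Minimax bounds, Wireless sensor networks.

## 1. DISTRIBUTED LEARNING MODEL

In distribution-free regression [1], a response $Y_0\in\mathbb R$ is predicted from an observation $X_0\in\mathbb R^d$, and nothing is known about their joint law except that $\mathbb E[Y_0^2]<\infty$. Let $r^*(x)=\mathbb E[Y_0|X_0=x]$. Any predictor $r_n$ built from independent training data satisfies

$$\mathbb E\{[r_n(X_0)-Y_0]^2\}=\text{MMSE}+\mathbb E\{[r_n(X_0)-r^*(X_0)]^2\}.$$

We call the last term the *excess error*.

The training set consists of $nm$ independent copies of $(X_0,Y_0)$, with $m$ stored at each of $n$ sensors. As in the model of Marano, Matta and Willett [2], the Fusion Center (FC) broadcasts $X_0$, the downlink is free, and the cost is the number of accesses to the uplink. We place no restriction on the access policy.

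**DEFINITION 1.** *A $k$-transmission protocol has $k$ rounds. In each round, every sensor sets a timer in $[0,\infty]$. The timer is any measurable function of the sensor's index and examples, of $X_0$, of the earlier rounds, and of private and shared random coins. The sensor with the smallest finite timer transmits, with ties resolved by index. It reveals its index, timer, examples and coins to everyone. If no timer is finite, the round is silent. After the last round, the FC outputs $r_n(X_0)$.*

The FC may therefore learn from what a sensor says, from when it speaks, and from the silence of the others.

**DEFINITION 2.** *The universal loss $\rho(k,m)$ is the infimum of the numbers $\rho$ for which some sequence of $k$-transmission protocols satisfies*

$$\limsup_{n\to\infty}\mathbb E\{[r_n(X_0)-Y_0]^2\}\le(1+\rho)\,\text{MMSE}\tag{1}$$

*for every distribution with $\mathbb E[Y_0^2]<\infty$.*

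Below, $\|\cdot\|_p$ is the $L_p$ norm of a random variable. The positive constants $c,C$ may change from line to line. They are absolute, except in Sect. 6, where they may depend on the dimension and the smoothness.

## 2. RELATED WORK AND MAIN CONTRIBUTIONS

Predd, Kulkarni and Poor [3] established universal consistency for sensors that send one bit or abstain. In [2] and its journal version [4], nearest-neighbor rules are decentralized through ordered transmissions, a device from parametric detection [5, 6]. Combined with Cover's theorem [7], this gives $2\times$ MMSE with a single access. Averaging $km$ nearby labels gives, in the same way, the benchmark $\rho=1/(km)$. To our knowledge, it was not known whether any protocol could improve on the factor 2, or how the limit depends on $m$.

Minimax theory for distributed nonparametric estimation has concentrated on bit budgets [8, 9], and now covers both few and many samples per terminal [10]. Those bounds do not apply here, because a single access can carry real numbers and can select one sensor out of arbitrarily many.

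We prove three results.

i) **One transmission.** For every $m$, $\rho(1,m)=1/m$. In particular, no protocol has a better distribution-free guarantee than the $2\times$ MMSE of [2].

ii) **Two or more transmissions.** For all $k\ge2$ and $m\ge1$, $\rho(k,m)$ is within absolute constants of $1/(km^2)$. The benchmark is thus suboptimal by a factor of order $m$, and the case of one example per sensor is not representative.

iii) **Finite networks.** We determine the minimax excess error up to constants for all $m$ and $2\le k\le n$. Here the labels are bounded, the design density is bounded above and below, and the Hölder exponent is at most one.

A simple example shows where $m^2$ comes from. Let a small cell around $X_0$ have probability $\lambda$, and let its labels be Bernoulli$(\eta)$. In a first round, the sensors whose $m$ examples all lie in the cell draw uniform timers. In a second round, only those that also have all labels equal to one take part. The two waiting times reveal $\lambda^m$ and $(\lambda\eta)^m$ up to random factors of order one. The $m$-th root of their ratio then gives $\eta$ with an error of order $1/m$.

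Result i) says that a single round cannot separate $\eta$ from the unknown $\lambda$ with this accuracy, however the timers are designed. For result ii), the main difficulty is to make two rounds suffice when the labels have unknown location, scale and tails.

Several tools are borrowed. Estimating a sum from the minimum of random timers goes back to [11], and weighted timers are used in priority sampling [12]. Bounding the Fisher information of a transcript through conditional scores follows [13]. The function $h$ in Sect. 5 is twice the continuous ranked probability score [14].

We also use the van Trees inequality [15] in the following form. If a regular scalar model has Fisher information at most $I$ on an interval of half-length $\delta$, then the Bayes mean-square error under the squared-cosine prior on that interval is at least

$$1/(I+\pi^2/\delta^2).\tag{2}$$

## 3. WEIGHTED ACCESS

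Consider a cell of probability $\lambda$, whose labels have distribution function $F$, mean $\mu$ and variance $\sigma^2$. Let $W\ge0$ be a function of $m$ labels. An *ideal race with weight $W$* returns two independent objects:

1) a time $T=\mathcal E/(\lambda^m\,\mathbb E_FW)$, where $\mathcal E$ is standard exponential;

2) a vector of $m$ labels with law $W\,dF^{\otimes m}/\mathbb E_FW$.

If $\mathbb E_FW=0$, it returns $T=\infty$. Successive races use fresh randomness, and their weights may depend on earlier outcomes.

**LEMMA 1** *(Races can be implemented universally). Suppose that a procedure using at most $k$ ideal races returns $\hat\mu$ with $\mathbb E(\hat\mu-\mu)^2\le\rho\sigma^2$, for every $\lambda>0$ and every nondegenerate, finitely supported $F$. Then $\rho(k,m)\le\rho$.* □

*Proof.* Fix an integer $Q$. Partition $\mathbb R^d$ into the dyadic cubes of side $2^{-Q}$ in $[-Q,Q)^d$ and one remaining cell. Replace each example by its cell and by its label rounded to the grid $Q^{-1}\mathbb Z\cap[-Q,Q]$. Then, with probability $Q^{-3}$, replace this pair by a uniformly chosen pair of a cell and a grid label. Treat $(X_0,Y_0)$ in the same way; the FC needs only the resulting cell.

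The processed label $\tilde Y_0$ tends to $Y_0$ in $L_2$ as $Q\to\infty$. The MMSE of the processed problem satisfies $\limsup_Q\text{MMSE}_Q\le\text{MMSE}$. To see this, predict by the original cell mean clipped to $[-Q,Q]$. This predictor tends to $r^*$ in $L_2$ by martingale convergence, and the random replacement changes it by $O(Q^{-1/2})$ in $L_2$.

To run a race, take $n'=\lfloor n/k\rfloor$ fresh sensors. If $W$ vanishes on the grid, return $T=\infty$. Otherwise, by a known rescaling of time, assume $\max W=1$. Each sensor whose $m$ processed examples all lie in the query cell sets the timer $n'U/W$, with $U$ uniform on $[0,1]$. The others abstain.

The quantity $\alpha=\lambda^m\mathbb E_FW$ is bounded below by a positive number depending only on $Q,m,d$. For $t\le n'$, the smallest timer and the winner's labels have joint law

$$\alpha(1-t\alpha/n')^{n'-1}dt\ \times\ W\,dF^{\otimes m}/\mathbb E_FW.$$

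This tends to the ideal race in total variation, uniformly over distributions and weights. Clip $\hat\mu$ to $[-Q,Q]$. For all $n$ above a distribution-free threshold $n_Q$, we obtain

$$\mathbb E(\hat\mu-\tilde Y_0)^2\le(1+\rho)\,\text{MMSE}_Q+1/Q.$$

Letting $Q\to\infty$ slowly enough with $n$ proves (1). •

Taking $W=1$ in every race and averaging the labels gives

$$\rho(k,m)\le1/(km).\tag{3}$$

## 4. SINGLE-TRANSMISSION LEARNING

Our lower bounds on $\rho(k,m)$ use a two-parameter family. Fix two separated unit cubes $A,A'$. With probability $\lambda$, $X$ is uniform on $A$ and $Y$ is Bernoulli$(\eta)$. Otherwise, $X$ is uniform on $A'$ and $Y=0$. Here $\text{MMSE}=\lambda\eta(1-\eta)$, so (1) implies

$$\limsup_{n\to\infty}D_n\le\rho\,\eta(1-\eta),\qquad D_n=\mathbb E\{[r_n(X_0)-\eta]^2\,|\,X_0\in A\}.\tag{4}$$

By clipping, we may assume $r_n\in[0,1]$.

**THEOREM 1** *(Exact single-transmission limit). For all $m,d\ge1$,*

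$$\rho(1,m)=1/m.$$

*The lower bound holds even if (1) is required only for the family above.* □

*Proof.* The upper bound is (3). For the lower bound, parametrize the family by

$$\lambda(1-\eta)=e^s,\qquad\lambda\eta=e^{s+\theta}.$$

Primes denote derivatives in $\theta$. In particular, $\eta'=\eta(1-\eta)$ and $\int\eta'\,d\theta=1$.

Fix $\delta\in(0,1)$ and a large $B$. We average over

$$|\theta|\le B,\qquad s_1-B^2\le s\le s_1,$$

with weight $w(\theta)=\cos^2(\pi\theta/(2B))$. Taking $s_1$ sufficiently negative makes $\lambda$ as small as we wish on this rectangle. Both $w$ and $w'$ vanish at $\pm B$, and

$$\int\frac{w'^2}{w}=\frac{\pi^2}B,\qquad\int|w''|\le\frac{\pi^2}B,\qquad\int(w')_-=1,\qquad\int w=B.\tag{5}$$

*Step 1: reduction to a list.* Represent each example by a uniform position within its cube and a symbol in $\{0,1,*\}$, where $*$ means that it lies in $A'$. Condition on $X_0$, on all positions and on all coins, and give them to the FC. Their law does not depend on $(\theta,s)$.

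Each timer is now a function of the sensor's *pattern* in $\{0,1,*\}^m$. List all statements "sensor $i$ has this pattern" in order of timer and index, with infinite timers last. The FC learns at most which statement is the first true one.

Let entry $M+1$ be the first whose pattern consists only of stars. For $j\le M$, suppose that entry $j$ has $\ell_j\ge1$ non-star symbols, of which $a_j$ are ones. Put

$$x_j=e^{a_j\theta+\ell_js}\le\lambda.$$

Given that all earlier entries are false, entry $j$ is true with a probability $h_j$ between $(1-\lambda)^mx_j$ and $(1-\lambda)^{-m}x_j$. For $\lambda$ small enough, depending only on $m$ and $\delta$,

$$h_j\ge(1-\delta)x_j,\qquad1-h_j\ge e^{-(1+\delta)x_j},\qquad h_{M+1}\ge1-\delta.$$

For all $j>M$, set $(a_j,\ell_j)=(0,1)$ and $x_j=e^s$. Define

$$Z(t,\theta,s)=\int_0^tx_{\lceil u\rceil}\,du.$$

Let $g(t)$ be the FC's estimate when the first true entry is $\min(\lceil t\rceil,M+1)$. The preceding inequalities show that the conditional error is at least

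$$(1-\delta)\int_0^\infty[g(t)-\eta]^2\,e^{-(1+\delta)Z}\,Z_t\,dt,\tag{6}$$

where subscripts on $Z$ denote partial derivatives.

*Step 2: level curves.* Fix $z>0$. For $t>0$, define $f(t,\theta)$ by $Z(t,\theta,f)=z$. The function $Z$ is convex in $(\theta,s)$, and $0\le a_j\le\ell_j$. Hence $f$ is concave in $\theta$, with $-1\le f'\le0$. As $t$ increases, $f$ decreases continuously from $+\infty$ to $-\infty$.

On this curve, put

$$v=-\partial_tf=\frac{Z_t}{Z_s},\qquad\kappa=-f'',\qquad\omega=\log\frac{Z_s}{Z},\qquad\tilde\ell=\frac{Z_{ss}}{Z_s}.$$

Then $v>0$, $\kappa\ge0$, $\int\kappa\,d\theta\le1$, $0\le\omega\le\log m$ and $\tilde\ell\le m$. These functions are smooth in $\theta$, while $f,\kappa,\omega$ are continuous and piecewise smooth in $t$.

Write $(a,\ell)=(a_{\lceil t\rceil},\ell_{\lceil t\rceil})$. Since $\log v=a\theta+\ell f-\omega-\log z$ and $Z_{st}=\ell Z_t$, we have, for noninteger $t$,

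$$-(\log v)''=\ell\kappa+\omega'',\qquad\partial_t\kappa=v'',\qquad\partial_t\omega=(\ell-\tilde\ell)v.\tag{7}$$

Choose $t_0<t_1$ with $f(t_0,0)=s_1-B$ and $f(t_1,0)=s_1-B^2+B$. For $t_0\le t\le t_1$ and $|\theta|\le B$, the curves stay in the parameter rectangle, and

$$B^2-4B\le\int_{t_0}^{t_1}v\,dt\le B^2.\tag{8}$$

From now on, $\iint$ denotes integration over $[t_0,t_1]\times[-B,B]$.

*Step 3: an information identity.* We claim that

$$\mathcal I:=\iint w\,\frac{v'^2}{v}\le(m+o(1))B^2\qquad(B\to\infty),\tag{9}$$

uniformly in $n$, in $z$ and in the list.

Integration by parts in $\theta$ and the first identity in (7) give

$$\mathcal I=\iint w''v+\iint\ell\,w\kappa v+\iint(wv)''\omega.$$

Expand $(wv)''=w''v+2w'v'+w\,\partial_t\kappa$, and integrate the last term by parts in $t$. By the last identity in (7), the terms containing $\ell$ cancel:

$$\mathcal I=\iint\tilde\ell\,w\kappa v+\iint(1+\omega)w''v+2\iint\omega w'v'+\Big[\int\omega w\kappa\,d\theta\Big]_{t_0}^{t_1}.\tag{10}$$

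Since $v'=-\partial_tf'$, eqs. (5) and (8) yield

$$\iint w\kappa v=\iint f'(wv)'=\iint f'w'v-\frac12\Big[\int wf'^2d\theta\Big]_{t_0}^{t_1}\le B^2+\frac B2.$$

Using the Cauchy–Schwarz inequality on the third term of (10), we find

$$\mathcal I\le m\Big(B^2+\frac B2\Big)+\pi^2B(1+\log m)+2\pi(\log m)\sqrt{B\,\mathcal I}+\log m.$$

This proves (9).

*Step 4: conclusion.* Because $g$ does not depend on $\theta$,

$$\iint(g-\eta)(wv)'=\iint\eta'wv\ge(1-o(1))B^2.$$

By (5), (8) and (9),

$$\iint\frac{[(wv)']^2}{wv}\le\big(\sqrt{\mathcal I}+\pi\sqrt B\big)^2\le(m+o(1))B^2.$$

The Cauchy–Schwarz inequality now gives

$$\iint(g-\eta)^2wv\ge(1/m-o(1))B^2.\tag{11}$$

Integrate (6) against $w\,d\theta\,ds$. For fixed $(t,\theta)$, substitute $z=Z(t,\theta,s)$, so that $Z_t\,ds=v\,dz$. Apply (11) for each $z$, and then remove the conditioning. For every $n$,

$$\frac1{B^2}\int_{s_1-B^2}^{s_1}\int_{-B}^BD_n\,w\,d\theta\,ds\ge\frac{1-\delta}{1+\delta}\Big(\frac1m-o(1)\Big).$$

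By (4) and the reverse Fatou lemma, the upper limit of the left side as $n\to\infty$ is at most $\rho$. Let $B\to\infty$ and then $\delta\to0$. •

## 5. UNIVERSAL LEARNING WITH TWO OR MORE TRANSMISSIONS

We first bound what can be learned from the silent sensors.

**LEMMA 2** *(Information in a transcript). Fix the coins of a $k$-transmission protocol. Suppose that the sensors hold independent patterns from a finite set, with positive probabilities depending smoothly on a scalar parameter. Let $S_i$ be the score of sensor $i$. For $0<\delta<1$, there is a random set $\mathcal K$ of sensors such that the Fisher information at the FC satisfies*

$$I\le\Big(1+\frac\delta{(1-\delta)^2}\Big)\,\mathbb E\sum_{i\in\mathcal K}S_i^2,\qquad\mathbb E|\mathcal K|\le k+\frac k\delta.$$

*If every sensor has a pattern of probability at least $1-\delta$, then $\mathbb E|\mathcal K|\le k/(1-\delta)$.* □

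*Proof.* Simulate each round by asking "does sensor $i$ have pattern $x$?" in order of finite timers, until the winner is found. Do not repeat questions, and do not question a sensor that has already spoken. There are at most $k$ positive answers, and the answers determine everything the FC sees.

At any stage, the patterns are conditionally independent, with that of sensor $i$ restricted to a set $R_i$. The score of the answers is $\sum_iM_i$, where $M_i=\mathbb E[S_i|R_i]$. Each $M_i$ is a martingale that moves only when sensor $i$ is questioned. These martingales are therefore orthogonal, and $I\le\sum_i\mathbb EM_i^2$ at termination.

Let $P_i$ be the law of pattern $i$. Let $\mathcal K$ consist of the sensors that spoke and those with $P_i(R_i)<1-\delta$. By Jensen's inequality, their contribution is at most $\mathbb E\sum_{\mathcal K}S_i^2$. For $i\notin\mathcal K$, the identity $\mathbb ES_i=0$ and the Cauchy–Schwarz inequality give

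$$M_i^2\le\frac\delta{(1-\delta)^2}\sum_{x\notin R_i}P_i(x)S_i(x)^2.$$

When question $(i,x)$ is asked, its conditional probability of a positive answer is at least $P_i(x)$. Hence

$$\mathbb E\sum_{(i,x)\text{ asked}}P_i(x)S_i(x)^2\le\mathbb E\sum_{i\text{ spoke}}S_i^2,\qquad\mathbb E\sum_{(i,x)\text{ asked}}P_i(x)\le k.$$

The first inequality proves the bound on $I$. The second bounds the expected number of silent members of $\mathcal K$ by $k/\delta$.

Under the last hypothesis, each silent member of $\mathcal K$ has denied its dominant pattern. The conditional odds of such a denial are at most $\delta/(1-\delta)$. So the expected number of denials is at most $k\delta/(1-\delta)$. •

**THEOREM 2** *(Quadratic law). There is an absolute constant $C$ such that, for all $k\ge2$ and $m,d\ge1$,*

$$\frac1{[(km^2)^{1/3}+\pi^{2/3}]^3}\le\rho(k,m)\le\frac C{km^2}.$$

*Moreover, $km^2\rho(k,m)\to1$ as $k\to\infty$, uniformly in $m$.* □

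*Proof. Lower bound.* Use the family and the conditioning of Sect. 4, with $\lambda$ fixed and $|\eta-1/2|\le x/2$, where $0<x<1$. The score for $\eta$ satisfies $|S_i|\le2m/(1-x)$. The all-star pattern has probability at least $1-m\lambda$. Lemma 2 with $\delta=m\lambda$ gives

$$I\le(1+o(1))\,\frac{4km^2}{(1-x)^2}\qquad(\lambda\to0),$$

uniformly in $n$. Combine this with (2), (4) and the reverse Fatou lemma, and let $\lambda\to0$. We obtain

$$\rho(k,m)\ge\Big[\frac{km^2}{(1-x)^2}+\frac{\pi^2}{x^2}\Big]^{-1}.$$

Optimizing over $x$ gives the stated bound.

*Upper bound: preliminaries.* By Lemma 1, it suffices to work with ideal races. For $m<40$, the bound $C/(km^2)$ follows from (3).

Let $\Gamma_j$ be a sum of $j$ independent standard exponentials, and put $\xi=(j/\Gamma_j)^{1/m}$. Then

$$\|\xi^{\pm1}-1\|_2\le\frac C{m\sqrt j}\quad(jm\ge4),\qquad jm^2\,\mathbb E(\xi-1)^2\to1\quad(j\to\infty),\tag{12}$$

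the limit being uniform in $m$. Indeed, with $L=\log(\Gamma_j/j)$, we have $|\xi^{\pm1}-1|\le|L|e^{|L|/m}/m$. Both claims follow from the gamma density and the central limit theorem for $\sqrt jL$.

*Upper bound for $k\ge3$.* Run $j_0$ races with $W=1$, and let $\bar y$ be the average of the labels received. Then run $j$ races with each of the two weights $\prod_l(y_l-\bar y)_\pm$. Put $\mu_\pm=\mathbb E_F(Y-\bar y)_\pm$.

In each of the three groups, raise the average time to the power $-1/m$. The results are $\lambda\xi_0$, $\lambda\mu_+\xi_+$ and $\lambda\mu_-\xi_-$. The three factors $\xi$ are as in (12), and are independent of each other and of $\bar y$. The FC can thus form

$$\hat\mu=\bar y+(\mu_+\xi_+-\mu_-\xi_-)/\xi_0,$$

whose error is

$$\hat\mu-\mu=\frac{\mu_+(\xi_+-1)-\mu_-(\xi_--1)}{\xi_0}+(\mu-\bar y)(\xi_0^{-1}-1).$$

We have $\mu_+^2+\mu_-^2\le\sigma^2/2+(\mu-\bar y)^2$. Also, the cross term in the square of the numerator has nonpositive mean. Therefore

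$$\frac{\|\hat\mu-\mu\|_2}\sigma\le\sqrt{\frac12+\frac1{j_0m}}\ \|\xi_+-1\|_2\,\|\xi_0^{-1}\|_2+\frac{\|\xi_0^{-1}-1\|_2}{\sqrt{j_0m}}.$$

For $m\ge40$, the choice $j_0=j=\lfloor k/3\rfloor$ gives $\rho(k,m)\le C/(km^2)$. For any $m$ and large $k$, the choice $j_0=\lceil k^{2/3}\rceil$, $j=\lfloor(k-j_0)/2\rfloor$ gives $\rho(k,m)\le(1+o(1))/(km^2)$.

*Upper bound for $k=2$.* The previous scheme measures three quantities, and only two races are now available. We use the labels from the first race to build a single statistic that determines $\mu$ up to a product of two small errors.

Let $\nu=\lfloor m/5\rfloor\ge8$. With $Y,Y'$ independent with law $F$, put

$$G=\mathbb E|Y-Y'|=2\int F(1-F)\,du,\qquad0<G\le\sqrt2\,\sigma.$$

The first race has weight $\prod_{l\le\nu}|y_{2l}-y_{2l-1}|$. It returns $T_1=\mathcal E_1/(\lambda^mG^\nu)$, together with $\nu$ tilted pairs and at least $3\nu$ labels of law $F$, all independent. From these we form three preliminary estimates.

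1) Use $2\nu$ untilted labels to form an average $\hat G$ of $\nu$ absolute differences. Then

$$\|\hat G\|_2\le\sqrt2\,\sigma,\qquad\|\hat G-G\|_2\le C\sigma/\sqrt\nu.\tag{13}$$

2) Take the empirical distribution function of $\nu$ other untilted labels. Replace its values below $4/\nu$ by $0$ and those above $1-4/\nu$ by $1$. Call the result $\hat F$, and let $y^*$ be a median of $\hat F$. Define

$$h(y)=2\int\big(\hat F(u)-\mathbf 1\{y\le u\}\big)^2du.$$

Integrating only between $y$ and $y^*$ shows that $h(y)\ge|y-y^*|/2$. Moreover,

$$H:=\mathbb E_Fh(Y)=G+\Delta,\qquad\Delta=2\int(\hat F-F)^2du.$$

We claim that $\|\hat F(u)-F(u)\|_8^2\le CF(u)(1-F(u))/\nu$. By symmetry, assume $F=F(u)\le1/2$. If $\nu F\ge1$, the claim follows from Rosenthal's inequality, since trimming changes the value by at most $4/\nu$. If $\nu F<1$, let $K$ be the number of sampled labels not exceeding $u$. Then $\hat F(u)\le2K\mathbf 1\{K\ge4\}/\nu$ and

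$$\mathbb E[K^8\mathbf 1\{K\ge4\}]\le\sum_{j\ge4}j^8(\nu F)^j/j!\le C(\nu F)^4.$$

Since also $F^2\le F/\nu$, the claim follows. Minkowski's integral inequality now gives

$$\|\Delta\|_4\le CG/\nu.\tag{14}$$

3) Put $\psi=(\mu-y^*)/H\in[-2,2]$. Draw $U_l$ uniformly between the two labels of the $l$-th tilted pair. Its density is $2F(1-F)/G$. Let $\hat\psi$ be the average of $\chi(U_1),\dots,\chi(U_\nu)$, where

$$\chi(u)=\frac1{2\hat F(u)}\quad(u\ge y^*),\qquad\chi(u)=\frac{-1}{2(1-\hat F(u))}\quad(u<y^*).$$

Thus $|\chi|\le1$. Comparing with $\mu-y^*=\int_{y^*}^\infty(1-F)-\int_{-\infty}^{y^*}F$, we get

$$\big|G\,\mathbb E[\hat\psi|\hat F]-H\psi\big|\le2\sup|\hat F-F|\ \mathbb E_F|Y-y^*|\le4H\sup|\hat F-F|.$$

The conditional bias of $\hat\psi$ is therefore at most $4\sup|\hat F-F|+\Delta/G$, and its conditional variance is at most $1/\nu$. The Dvoretzky–Kiefer–Wolfowitz inequality and (14) give

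$$\|\hat\psi-\psi\|_2\le C/\sqrt\nu.\tag{15}$$

Let $\epsilon\in\{-1,1\}$ satisfy $\epsilon\hat\psi=|\hat\psi|$. The second race has weight $\prod_{l\le\nu}V(y_{2l-1},y_{2l})$, where

$$V(y,y')=|\hat\psi|\,h(y)h(y')+\hat G\big[\epsilon(y-y^*)+(3-|\hat\psi|)h(y)\big].$$

This is nonnegative, because $|\hat\psi|\le1$ and $2h(y)\ge|y-y^*|$. Its mean under $F\otimes F$ is $HM$, with

$$M=3\hat G+\epsilon\big[\hat\psi H+\hat G(\psi-\hat\psi)\big],\qquad0\le M\le H+5\hat G.$$

Hence $(T_1/T_2)^{1/\nu}=RHM/G$, where $R=(\mathcal E_1/\mathcal E_2)^{1/\nu}$. The unknown $\lambda$ has cancelled. By (12) with $j=1$ and $\nu$ in place of $m$, $\|R-1\|_2\le C/\nu$.

The FC outputs

$$\hat\mu=y^*+\epsilon\big[(T_1/T_2)^{1/\nu}-3\hat G\big].$$

Direct substitution gives

$$\hat\mu-\mu=\epsilon M\Big[(R-1)\frac HG+\frac\Delta G\Big]+(\hat G-G)(\psi-\hat\psi)-\Delta(\psi-\hat\psi).$$

The three objects $R$, $\hat G$ and $(\Delta,\psi-\hat\psi)$ are independent. Using $M\le H+5\hat G$, $|\psi-\hat\psi|\le3$ and (13)–(15), each term has $L_2$ norm at most $C\sigma/\nu$. Thus $\rho(2,m)\le C/m^2$. •

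## 6. CONVERGENCE RATES

We now determine how much of the gain is available at a given network size. Fix $0<\beta\le1$. Consider the distributions for which $X$ has a density on $[0,1]^d$ with values in $[1/2,2]$, $Y\in[0,1]$, and $|r^*(x)-r^*(x')|\le\|x-x'\|^\beta$. Let $\mathcal R(n,m,k)$ be the minimax excess error over this class and over all $k$-transmission protocols.

For $0<p\le1$, define

$$\Lambda=\log\frac{en}k,\qquad b=\min\Big\{m,\frac\Lambda{\log(e+\Lambda/(mp))}\Big\},\qquad N(p)=\min\{nmp,\ kb(b+mp)\}.$$

The quantity $N(p)$ is the effective number of examples available in a cell of volume $p$.

**THEOREM 3** *(Minimax rate). For all $m\ge1$ and $2\le k\le n$,*

$$\mathcal R(n,m,k)\asymp\inf_{0<p\le1}\Big\{p^{2\beta/d}+\frac1{N(p)}\Big\},$$

*with constants depending only on $\beta$ and $d$.* □

Three cases illustrate the formula.

- For $m=1$, the rate is $n^{-2\beta/(2\beta+d)}+1/k$.
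- If $m(km\Lambda)^{-d/(2\beta+d)}\ge\Lambda$, the rate is $(km\Lambda)^{-2\beta/(2\beta+d)}$.
- For large enough $n$, the rate is $1/(km^2)$. Reaching this order requires $\log(en/k)\ge cm$.

*Proof.* The function $N$ is continuous and increasing, with $N(2p)\le CN(p)$ and $N(1)\ge c$. It therefore suffices to prove

$$c\min\{p^{2\beta/d},1/N(p)\}\le\mathcal R(n,m,k)\le C\{p^{2\beta/d}+1/N(p)\}$$

for $p=J^{-d}$ with $J$ an integer. Partition $[0,1]^d$ into cubes of volume $p$.

*Lower bound.* Take $X$ uniform and $Y$ binary, with $r^*=1/2+\sum_l\theta_l\varphi_l$. Here $0\le\varphi_l\le1$ is a $CJ$-Lipschitz bump supported in cell $l$ and equal to one on the concentric cube of half the side. For $|\theta_l|\le cp^{\beta/d}\le1/4$, this law is in the class.

Fix a query in the inner cube of cell $l$, and fix the other coefficients. A sensor's score $S$ for $\theta_l$ is a sum of $m$ independent centered terms, each bounded by $4$ and of variance at most $Cp$. Thus $I\le Cnmp$.

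Put $y=C_1\sqrt{b(b+mp)}$, with $C_1$ large. If $b=m$, then $|S|\le y$. If $b<m$, considering separately $mp\ge\Lambda$ and $mp<\Lambda$ shows that $y\log(1+y/(mp))\ge cC_1\Lambda$. Bennett's inequality then gives $\mathbb P\{|S|>uy\}\le2e^{-u\Lambda}$ for all $u\ge1$. In both cases,

$$\mathbb E[S^2\mathbf 1\{|S|>y\}]\le Cy^2k/n.$$

Apply Lemma 2 with $\delta=1/2$, conditionally on the coins and on all observation variables, and then average:

$$I\le3\big(3ky^2+n\,\mathbb E[S^2\mathbf 1\{|S|>y\}]\big)\le Cky^2.$$

Hence $I\le CN(p)$. Inequality (2), integrated over the inner cubes, proves the lower bound.

*Upper bound.* Assume $nmp\ge1$, since otherwise the bound is trivial. Let the query cell have probability $\lambda$ and mean label $\mu$, so that $|\mu-r^*(X_0)|\le Cp^{\beta/d}$.

Each sensor forms two counts by thinning its examples in the cell, with retention probabilities $1/8$ and $(1+Y)/8$. The counts are binomial with $m$ trials and success probabilities $q_0=\lambda/8$ and $q_1=\lambda(1+\mu)/8$. Both lie in $\mathcal Q=[p/16,p/2]$, and $\mu=q_1/q_0-1$. So it suffices to estimate $q\in\mathcal Q$ by some $\hat q\in\mathcal Q$, using at most $k/2$ transmissions, with $\mathbb E\log^2(\hat q/q)\le C/N(p)$.

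Let $j=\min\{\lfloor k/2\rfloor,\lfloor nmp\rfloor\}$ and $u_0=j/n\le\min\{1/2,mp\}$. Each sensor adds a uniform variable $U\in[0,1]$ to its count $K$. Sensors transmit in decreasing order of $K+U$, and the FC records the $j$-th value $\hat x$.

Put $\Psi_q(x)=\mathbb P_q\{K+U>x\}$. Let $\tau_q(u)$ be the largest value of $\mathbb E_q[(K-mq)\mathbf 1_E]$ over randomized events $E$ of probability $u$. Then

$$\frac{\partial\Psi_q(x)}{\partial\log q}=\frac{\tau_q(\Psi_q(x))}{1-q}.$$

The function $\tau_q$ is concave and vanishes at $0$ and $1$. With $\tau_*=\min_{q\in\mathcal Q}\tau_q(u_0)$, it follows that $\tau_q(u)\ge\tau_*\min\{u/u_0,1-u\}$. Define

$$\Phi(u)=u_0\log\frac u{u_0}-\log\frac{1-u}{1-u_0}.$$

Then $\Phi(\Psi_q(\hat x))$ has derivative at least $\tau_*$ in $\log q$. Let $\hat q$ minimize its absolute value over $\mathcal Q$.

At the true $q$, the variable $U_{(j)}=\Psi_q(\hat x)$ is the $j$-th smallest of $n$ uniforms. The variables $-\log U_{(j)}$ and $-\log(1-U_{(j)})$ are each distributed as a sum of independent exponentials, with rates $j,\dots,n$ and $n-j+1,\dots,n$, respectively. Thus $\|\Phi(U_{(j)})\|_2\le C\sqrt j/n$, and

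$$\mathbb E\log^2(\hat q/q)\le\frac{4\,\mathbb E\Phi(U_{(j)})^2}{\tau_*^2}\le\frac C{j\,(\tau_*/u_0)^2}.\tag{16}$$

It remains to bound $\tau_*$. A binomial variable with mean $a$ and success probability at most $1/2$ exceeds its mean by $c\max\{1,\sqrt a\}$ with probability at least $c\min\{1,a\}$. For $a\le1/2$, use the event that it is nonzero. For $a>1/2$, use its second and fourth central moments and the Paley–Zygmund inequality.

Split the $m$ trials into $b_1$ nearly equal blocks, and require this event in each block. We obtain $K-mq\ge c\sqrt{b_1(b_1+mp)}$ with probability at least

$$u_1=\big(c\min\{1,mp/b_1\}\big)^{b_1}.$$

By concavity of $\tau_q$,

$$\tau_*\ge c\sqrt{b_1(b_1+mp)}\,\min\{u_0,u_1/2\}.$$

For $b_1=1$ we have $u_1\ge cu_0$, so (16) is at most $C/(j(1+mp))$. This is enough if $j=\lfloor nmp\rfloor$, or if $b$ is below a fixed constant.

In the remaining case, $j=\lfloor k/2\rfloor$. Take $b_1=\lfloor c_1b\rfloor\ge1$ with $c_1$ small. Since $b\le\Lambda$,

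$$u_1\ge\exp\{-Cb_1\log(e+\Lambda/(mp))\}\ge e^{-\Lambda}\ge cu_0.$$

Then (16) is at most $C/(kb(b+mp))\le C/N(p)$. •

## 7. CONCLUSIONS

For a single channel access, averaging the $m$ labels of one nearby sensor gives the best distribution-free limit, $(1+1/m)\times$ MMSE. A second access allows the unknown local density to be cancelled, and the optimal loss drops to order $1/(km^2)$. For bounded labels, a design density bounded above and below, and smoothness at most one, Theorem 3 gives the optimal rate at every network size when $k\ge2$.

All results assume noiseless links and timers of unlimited resolution. We have not determined the exact value of $\rho(k,m)$ for fixed $k\ge2$, nor the finite-network rates for $k=1$ or for higher smoothness.
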